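# A Denjoy–Wolff theorem for the Mann iteration in uniformly convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a bounded uniformly convex domain in a Banach space. Let $T\colon D\to D$ have no fixed point and be holomorphic, or merely nonexpansive for the Kobayashi or the Hilbert metric. We prove that the Mann iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$, with $0\le\alpha_n\le a<1$ and $\sum\alpha_n=\infty$, converges in norm to a boundary point that depends only on $T$. No compactness is assumed, and the corresponding statement for the iterates $T^nx$ is known to be false. For the Kobayashi metric of an arbitrary bounded convex domain we prove Ishikawa's almost fixed point principle. For a constant scalar in $(0,1)$ we also prove the alternative of Hester and Morales in that setting: the iteration either stays away from the boundary or tends to it.

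*Keywords:* Mann iteration; Denjoy–Wolff theorem; holomorphic mapping; Kobayashi metric; Hilbert metric

*Classification:* 47H10, 47H09, 46G20, 32H50

## 1. Introduction

The process

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1], \tag{1}$$

goes back to W. R. Mann [23]. Let $T$ be a nonexpansive self-mapping of a convex set in a normed space, and suppose that

$$0\le\alpha_n\le a<1,\qquad \sum_{n=0}^\infty\alpha_n=\infty. \tag{2}$$

S. Ishikawa [18] showed that $\|x_n-Tx_n\|\to0$ when $\{x_n\}$ is bounded. A. Hester and C. H. Morales [16] showed that $\{x_n\}$ is either bounded or tends to infinity. This alternative is an effect of averaging. By an example of M. Edelstein [12], the iterates $T^nx$ can be unbounded and still return to a bounded set infinitely often.

The same oscillation obstructs the Denjoy–Wolff theorem in infinite dimensions. That theorem says that the iterates of a fixed point free holomorphic self-mapping of the disc converge to a boundary point. It holds in bounded strictly convex domains of $\mathbb C^n$ (M. Budzyńska [6]), and for mappings nonexpansive in the Hilbert metric of such domains in $\mathbb R^n$ (A. F. Beardon [2]). In these cases oscillation is excluded by a compactness theorem of A. Całka [8]. A. Stachura [26] adapted Edelstein's example to show that the Denjoy–Wolff theorem fails in the Hilbert ball.

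Accordingly, the Banach space versions in [7], [17], [19], [24] impose compactness conditions. Without them, convergence is known for firmly nonexpansive and averaged mappings of the Hilbert ball (K. Goebel and S. Reich [15], S. Reich [25]). It is also known in Gromov hyperbolic spaces for orbits assumed to tend to infinity (A. Karlsson [20]).

This paper has three aims. The first and principal one is a Denjoy–Wolff theorem without compactness. In every bounded uniformly convex domain, and for both the Kobayashi and the Hilbert metric, all iterations (1)–(2) of a fixed point free nonexpansive mapping converge in norm to one boundary point (Theorem 3).

The second is to carry the results of [18] and [16] over to the Kobayashi metric of an arbitrary bounded convex domain. We obtain Ishikawa's principle whenever $\sum\alpha_n(1-\alpha_n)=\infty$ (Corollary 1), and the alternative for a constant scalar in $(0,1)$ (Theorem 2).

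The third concerns the unit ball of a complex uniformly convex space, such as $L^1$. If no orbit of a Kobayashi nonexpansive mapping stays away from the sphere, then one functional of norm one tends to $1$ along all its Mann iterations with a constant scalar in $(0,1)$ (Theorem 4).

From now on $X$ is a Banach space, $D\subset X$ is nonempty, bounded, open and convex, and $\delta(x)=\operatorname{dist}(x,X\setminus D)$. A set lies *strictly inside* $D$ if $\delta$ has a positive lower bound on it. We call $D$ *uniformly convex* if for each $\varepsilon>0$ there is $\omega(\varepsilon)\in(0,1]$ such that

$$\delta\Big(\frac{x+y}2\Big)\ge\omega(\varepsilon)\qquad\text{whenever } x,y\in\overline D,\ \|x-y\|\ge\varepsilon .$$

The open unit ball of a uniformly convex space is the basic example. A *Mann iteration* is any sequence (1). Further conditions on the scalars are stated where they are needed.

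## 2. Preliminaries

Multiplying the norm by a constant changes neither of the metrics below, so in the estimates we assume $\operatorname{diam}D\le1$.

*The Kobayashi metric.* Let $X$ be complex. Let $\Delta$ be the unit disc with the Poincaré distance $k_\Delta$, normalized by $k_\Delta(0,\zeta)=\operatorname{artanh}|\zeta|$, and write $H(U,V)$ for the holomorphic mappings from $U$ to $V$. By Lempert's theorem [22], extended to infinite dimensions in [10], the Kobayashi distance of $D$ is

$$\begin{aligned}k(x,y)&=\inf\{k_\Delta(0,r): f\in H(\Delta,D),\ f(0)=x,\ f(r)=y\}\\&=\sup\{k_\Delta(0,F(y)): F\in H(D,\Delta),\ F(x)=0\}.\end{aligned}\tag{3}$$

Every holomorphic self-mapping of $D$ is $k$-nonexpansive. Put

$$\kappa(x;v)=\inf\{\lambda>0: f\in H(\Delta,D),\ f(0)=x,\ \lambda f'(0)=v\}.$$

By (3) and the Schwarz–Pick lemma, the distance between the ends of a $C^1$ curve $\chi$ is at most the integral of any continuous majorant of $\kappa(\chi;\chi')$.

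If $k(z,x)<s$, there is $f\in H(\Delta,D)$ with $f(0)=z$ and $f(\tanh s)=x$. The curve $\psi(\tau)=f(\tanh\tau)$, $0\le\tau\le s$, joins $z$ to $x$ and satisfies

$$\kappa(\psi;\psi')\le1,\qquad k(\psi(\tau),\psi(\tau'))\le|\tau-\tau'|. \tag{4}$$

Taking convex combinations of such mappings $f$ gives, for $\lambda\in[0,1]$,

$$k\big(\lambda x+(1-\lambda)y,\ \lambda x'+(1-\lambda)y'\big)\le\max\{k(x,x'),k(y,y')\}. \tag{5}$$

In particular, $(1-\alpha)I+\alpha T$ is $k$-nonexpansive when $T$ is.

Every concave function $u\colon D\to(0,\infty)$ satisfies

$$u(x)\le e^{2k(x,y)}u(y). \tag{6}$$

Indeed, $u$ is bounded below and hence continuous, so it has a continuous affine majorant $\ell$ with $\ell(y)=u(y)$. Now apply Harnack's inequality to the positive harmonic functions $\ell\circ f$, $f\in H(\Delta,D)$.

*The Hilbert metric.* Regard $X$ as a real space. Let $\mathcal A$ be the set of continuous affine functions that are positive on $D$, and put $M(x,y)=\sup_{\ell\in\mathcal A}\ell(x)/\ell(y)$. The Hilbert distance is $\frac12\log\big(M(x,y)M(y,x)\big)$. It equals half the logarithm of the usual cross ratio, so it is additive along segments.

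If the linear part of $\ell\in\mathcal A$ has norm $\lambda$, then $\ell(y)\ge\lambda\delta(y)$. Hence

$$1\le M(x,y)\le1+\|x-y\|/\delta(y). \tag{7}$$

For fixed $z$, the function $M(\cdot,z)$ is convex, while $\mu_z(x)=1/M(z,x)=\inf_{\ell}\ell(x)/\ell(z)$ is concave. By (7),

$$\delta(x)/2\le\mu_z(x)\le1. \tag{8}$$

From now on $d$ denotes either of the two metrics, and $B(z,R)$ is a closed $d$-ball. Both metrics have the following standard properties.

- **(P1)** $\|x-y\|\le d(x,y)\le\|x-y\|/\min\{\delta(x),\delta(y)\}$ and $\delta(x)\le e^{2d(x,y)}\delta(y)$.
- **(P2)** Every ball $B(z,R)$ is convex.
- **(P3)** If $s,t>0$ and $d(x,z)<s+t$, then $B(x,s)\cap B(z,t)\ne\emptyset$.
- **(P4)** For $o\in D$ and $0<t<1$, the mapping $x\mapsto(1-t)o+tx$ has $d$-Lipschitz constant less than $1$.

For $k$, the three inequalities in (P1) follow from (3) with affine $F$, from $\kappa(x;v)\le\|v\|/\delta(x)$ and the concavity of $\delta$, and from (6). Properties (P2) and (P3) follow from (5) and (4). Property (P4) is the estimate of Earle and Hamilton [11]; see also [21].

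For the Hilbert metric, (P1) follows from the cross ratio, from (7), and from the fact that $\delta$ is an infimum of members of $\mathcal A$. The ball $B(z,R)$ is the set where the concave function $e^{2R}\mu_z-M(\cdot,z)$ is nonnegative. Segments give (P3), and (P4) is a case of Birkhoff's contraction theorem [3].

By (P1), the space $(D,d)$ is complete and carries the norm topology. A set is $d$-bounded exactly when it lies strictly inside $D$, and $d(x_0,x_n)\to\infty$ exactly when $\delta(x_n)\to0$. Below, a *bounded* sequence or subset of $D$ always means a $d$-bounded one.

The next lemma replaces the convexity of the norm.

**Lemma 1.** *For every $z\in D$, the function $e^{2k(\cdot,z)}$ is convex on $D$.*

Proof: For $v\ne0$ put $u_v(x)=1/\kappa(x;v)$. This is the supremum of the numbers $c>0$ for which some $f\in H(\Delta,D)$ has $f(0)=x$ and $f'(0)=cv$. It is finite and positive. It is concave in $x$, because convex combinations of such mappings again take values in $D$.

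Let $x,y\in D$ with $k(x,z)\ge k(y,z)$, and let $0<\lambda<1$. Fix $\varepsilon>0$ and put $s=k(x,z)+\varepsilon$, $t=k(y,z)+\varepsilon$. Join $z$ to $x$ by a curve $\psi$ as in (4), and set $\chi=\lambda\psi+(1-\lambda)z$.

If $v=\psi'(\tau)\neq0$, then $u_v(\psi(\tau))\ge1$ by (4), and so $u_v(z)\ge e^{-2\tau}$ by (6). Concavity gives $u_v(\chi(\tau))\ge\lambda+(1-\lambda)e^{-2\tau}$. Therefore, for all $\tau$,

$$\kappa(\chi(\tau);\chi'(\tau))\le\frac{\lambda e^{2\tau}}{\lambda e^{2\tau}+1-\lambda}.$$

Integration over $[0,s-t]$ yields

$$k(z,\chi(s-t))\le\tfrac12\log\big(\lambda e^{2(s-t)}+1-\lambda\big).$$

On the other hand, by (4) and (5),

$$k\big(\lambda x+(1-\lambda)y,\ \chi(s-t)\big)\le\max\{k(x,\psi(s-t)),k(y,z)\}\le t.$$

Adding the two estimates and exponentiating, we get

$$e^{2k(\lambda x+(1-\lambda)y,\,z)}\le\lambda e^{2s}+(1-\lambda)e^{2t}.$$

Let $\varepsilon\to0$. □

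Local forms of uniform convexity for Kobayashi balls are known; see [5], [21]. We need a modulus that depends on neither the center nor the radius, since our centers will tend to the boundary.

**Lemma 2.** *Let $D$ be uniformly convex. For every $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that*

$$d\big((1-\alpha)x+\alpha y,\ z\big)\le\max\{d(x,z),d(y,z)\}-\gamma(\varepsilon)\,\alpha(1-\alpha)$$

*for all $\alpha\in[0,1]$ and all $x,y,z\in D$ with $\|x-y\|\ge\varepsilon$.*

Proof: We may assume $\varepsilon\le1$. Write $\omega=\omega(\varepsilon)$, $w=(x+y)/2$ and $R=\max\{d(x,z),d(y,z)\}$. Then $\delta(w)\ge\omega$, and $R\ge\varepsilon/2$ by (P1). We first find $\beta>0$, depending only on $\varepsilon$ and $D$, such that

$$e^{2d(w,z)}\le(1-\beta)e^{2R}. \tag{9}$$

*The Kobayashi metric.* Let $\tanh R<r<1$. Choose $f,g\in H(\Delta,D)$ with $f(0)=x$, $g(0)=y$ and $f(r)=g(r)=z$. Put $m=(f+g)/2$ and $c=\sqrt{\tanh(1/\omega)}$.

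By the maximum principle, there is $\zeta_0$ with $|\zeta_0|=c$ and $\|f(\zeta_0)-g(\zeta_0)\|\ge\varepsilon$. Thus $\delta(m(\zeta_0))\ge\omega$, and (P1) gives $k(w,m(\zeta_0))\le1/\omega$.

Let $F\in H(D,\Delta)$ with $F(w)=0$. By the Schwarz lemma, $F(m(\zeta))=\zeta G(\zeta)$ with $G$ holomorphic and $|G|\le1$. Since $|F(m(\zeta_0))|\le c^2$, we have $|G(\zeta_0)|\le c<1$. Two applications of the Schwarz–Pick lemma give

$$|G(0)|\le b:=\frac{2c}{1+c^2}<1,\qquad |F(z)|=r|G(r)|\le r\,\frac{b+r}{1+br}.$$

Taking the supremum over $F$ in (3), we obtain

$$e^{2k(w,z)}\le\frac{1+2br+r^2}{1-r^2}=\frac{1+r}{1-r}\Big(1-\frac{2(1-b)r}{(1+r)^2}\Big).$$

Letting $r\to\tanh R$ proves (9) with $\beta=\frac12(1-b)\tanh(\varepsilon/2)$.

*The Hilbert metric.* Put $\lambda=\mu_z(x)$ and $\nu=\mu_z(y)$. We may assume $\lambda\ge\nu$. There are $\hat x,\hat y\in\overline D$ with

$$x=\lambda z+(1-\lambda)\hat x,\qquad y=\nu z+(1-\nu)\hat y.$$

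They are the points where the rays from $z$ through $x$ and $y$ leave $D$; if $x=z$, any $\hat x$ will do. The point $x'=\lambda z+(1-\lambda)\hat y$ lies on the segment $[z,y]$. Put $\theta=\varepsilon\omega/8$.

Suppose first that $\|x-x'\|<\theta$. The point $w'=(x'+y)/2$ lies on $[z,y]$ and satisfies $\|w-w'\|<\theta/2$, $\delta(w')\ge\omega/2$ and $\|y-w'\|\ge\varepsilon/4$. By (P1) and additivity along segments,

$$d(w,z)\le d(w,w')+d(y,z)-d(y,w')\le R-\varepsilon/8.$$

Suppose next that $\|x-x'\|=(1-\lambda)\|\hat x-\hat y\|\ge\theta$. Then $1-\nu\ge1-\lambda\ge\theta$ and $\|\hat x-\hat y\|\ge\theta$. For every $\ell\in\mathcal A$, (8) gives

$$\ell(w)\ge\frac{\lambda+\nu}2\,\ell(z)+\theta\,\ell\Big(\frac{\hat x+\hat y}2\Big)\ge\frac{\lambda+\nu+\theta\omega(\theta)}2\,\ell(z).$$

Also $M(w,z)\le e^{2R}(\lambda+\nu)/2$ by convexity. Since $\lambda+\nu\le2$,

$$e^{2d(w,z)}=\frac{M(w,z)}{\mu_z(w)}\le\frac{e^{2R}}{1+\theta\omega(\theta)/2}.$$

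So (9) holds in both cases.

*General $\alpha$.* By symmetry assume $\alpha\le1/2$, and write $v=(1-\alpha)x+\alpha y=(1-2\alpha)x+2\alpha w$. We claim that

$$e^{2d(v,z)}\le(1-\alpha\beta\omega)e^{2R}.$$

For $k$, this follows from Lemma 1 and (9). For the Hilbert metric, the concave function $e^{2R}\mu_z-M(\cdot,z)$ is nonnegative at $x$, and by (8) and (9) it is at least $e^{2R}\beta\omega/2$ at $w$. It is therefore at least $e^{2R}\alpha\beta\omega$ at $v$, and division by $\mu_z(v)\le1$ proves the claim. The lemma follows with $\gamma(\varepsilon)=\beta\omega/2$. □

## 3. Ishikawa

In this section $D$ is any bounded convex domain in a complex Banach space, and $T\colon D\to D$ is $k$-nonexpansive. Put

$$\rho(x,y)=e^{2k(x,y)}-1,\qquad \sigma_n=\sum_{i=0}^{n-1}\alpha_i(1-\alpha_i).$$

The function $\rho$ need not satisfy the triangle inequality. It does vanish on the diagonal, it is convex in each variable by Lemma 1, and $\rho(Tx,Ty)\le\rho(x,y)$.

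These properties suffice for the random walk argument of R. Cominetti, J. A. Soto and J. Vaisman [9], which extends work of J. Baillon and R. E. Bruck [1] in normed spaces. We give the argument in the form needed here.

**Lemma 3.** *Let $\{x_n\}$ be a Mann iteration with $C=\sup_n\rho(x_0,Tx_n)<\infty$. Then $\rho(x_n,Tx_n)\le C/\sqrt{\sigma_n}$ whenever $\sigma_n>0$.*

Proof: For $0\le m\le n$ put $p_{m,n}=\rho(x_m,x_n)$ and $q_{m,n}=\rho(x_m,Tx_n)$. Then $p_{m,m}=0$, $q_{0,n}\le C$, and

$$\begin{aligned}p_{m,n+1}&\le(1-\alpha_n)p_{m,n}+\alpha_nq_{m,n}&&(m\le n),\\ q_{m+1,n}&\le(1-\alpha_m)q_{m,n}+\alpha_mp_{m,n}&&(m<n).\end{aligned}\tag{10}$$

Let $U_i,V_i$ be independent random variables with values in $\{0,1\}$ and mean $\alpha_i$. Define

$$Z_{m,n}=\min_{0\le j\le m}\Big(\sum_{i=j}^{n-1}U_i-\sum_{i=j}^{m-1}V_i\Big),\qquad P_{m,n}=\mathbb P(Z_{m,n}\ge1),\qquad Q_{m,n}=\mathbb P(Z_{m,n}\ge0).$$

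Then $P_{m,m}=0$ and $Q_{0,n}=1$. Moreover $Z_{m,n+1}=Z_{m,n}+U_n$, and $Z_{m+1,n}\ge0$ if and only if $Z_{m,n}\ge V_m$. So $P$ and $Q$ satisfy (10) with equality. Induction on $m+n$ gives $p_{m,n}\le CP_{m,n}$ and $q_{m,n}\le CQ_{m,n}$.

The number $Q_{n,n}$ is the probability that the walk with steps $U_i-V_i$, $i=n-1,\dots,0$, stays nonnegative. These steps are independent and symmetric, with values in $\{-1,0,1\}$. By the reflection principle, $Q_{n,n}$ is the probability that their sum is $0$ or $1$. Fourier inversion gives

$$Q_{n,n}\le\frac1\pi\int_{-\pi}^{\pi}\prod_{i<n}\big(1-2\alpha_i(1-\alpha_i)(1-\cos\theta)\big)\,d\theta\le\frac1\pi\int_{-\infty}^\infty e^{-4\sigma_n\theta^2/\pi^2}d\theta\le\frac1{\sqrt{\sigma_n}}.\qquad\square$$

For a constant scalar we can drop the assumption of boundedness. The last part of the following proof adapts the inequality of Ishikawa [18] and of Goebel and Kirk [14].

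**Theorem 1.** *Let $\{x_n\}$ be a Mann iteration of a $k$-nonexpansive mapping $T\colon D\to D$ with $\alpha_n\equiv\alpha\in(0,1)$. If $k(x_n,Tx_n)$ does not tend to $0$, then there is a constant $C$ such that*

$$k(x_0,x_n)\ge\tfrac12\log n-C\qquad\text{for all } n\ge1.$$

Proof: The mapping $(1-\alpha)I+\alpha T$ is nonexpansive, so

$$k(x_n,x_{n+m})\le k(x_0,x_m). \tag{11}$$

Hence $k(x_0,x_n)$ is subadditive, and $k(x_0,x_n)/n$ converges to its infimum. If the infimum is positive, we are done. Assume therefore that $k(x_0,x_n)=o(n)$. Then also $k(x_0,Tx_n)=o(n)$.

We have $x_n=(1-\alpha)^nx_0+\sum_{m=1}^n\alpha(1-\alpha)^{m-1}Tx_{n-m}$. Convexity and (11) give

$$\rho(x_n,Tx_n)\le(1-\alpha)^n\rho(x_0,Tx_n)+\sum_{m=1}^n\alpha(1-\alpha)^{m-1}\rho(x_0,x_m).$$

The values of $\rho$ on the right grow subexponentially, so $r=\sup_nk(x_n,Tx_n)$ is finite. Consequently the numbers

$$p_m=\limsup_{n\to\infty}\rho(x_n,x_{n+m}),\qquad q_m=\limsup_{n\to\infty}\rho(x_n,Tx_{n+m})$$

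are finite, and $q_m\le e^{2k(x_0,x_m)+2r}$. Also $p_0=0$, and $q_0>0$ by hypothesis. From (10),

$$p_{m+1}\le(1-\alpha)p_m+\alpha q_m,\qquad q_m\le(1-\alpha)q_{m+1}+\alpha p_{m+1}.$$

These inequalities imply

$$(1-\alpha)(q_{m+1}-p_{m+1})\ge q_m-p_{m+1}\ge(1-\alpha)(q_m-p_m),$$

so $q_m-p_m\ge q_0$ for all $m$. They also imply $q_{m+1}-q_m\ge\alpha(q_{m+1}-p_{m+1})\ge\alpha q_0$. Therefore

$$m\alpha q_0\le q_m\le e^{2k(x_0,x_m)+2r},$$

which is the assertion. □

Lemma 3 and Theorem 1 give Ishikawa's principle for the Kobayashi metric.

**Corollary 1.** *Let $\{x_n\}$ be a Mann iteration of a $k$-nonexpansive mapping $T\colon D\to D$. Then $k(x_n,Tx_n)\to0$ in each of the following cases.*

(a) *$\{x_n\}$ lies strictly inside $D$ and $\sum\alpha_n(1-\alpha_n)=\infty$.*

(b) *A subsequence of $\{x_n\}$ lies strictly inside $D$ and $\alpha_n\equiv\alpha\in(0,1)$.*

## 4. Main results

The central result is Theorem 3. To our knowledge, its closest predecessor is Reich's theorem on averaged mappings [25], which concerns the Hilbert ball and a constant scalar. The theorems in [7] and [19] require only strict convexity, but they assume that $T$ is compact or condensing. Theorem 2 is the counterpart of Theorems 2 and 3 in [16]. The proofs there rest on a theorem of J. Borwein, S. Reich and I. Shafrir [4], which fails for the Kobayashi metric (Example 3).

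We need three lemmas. The use of asymptotic centers, approximating curves and horoballs follows the Hilbert ball theory of [15] and [25]; see also [21]. The argument with two balls in Theorem 3 is a uniform version of arguments used under compactness in [2], [6] and [17].

**Lemma 4** (Bounded)**.** *Let $T\colon D\to D$ be $d$-nonexpansive. Let $\{y_j\}$ be a bounded sequence that either is an orbit of $T$ or satisfies $\|y_j-Ty_j\|\to0$. Then every Mann iteration is bounded. If $D$ is uniformly convex, then $T$ has a fixed point.*

Proof: Put $\phi(x)=\limsup_jd(x,y_j)$. The sequence $\{Ty_j\}$ is bounded, so in the second case $d(y_j,Ty_j)\to0$ by (P1). In either case $\phi(Tx)\le\phi(x)$. The sublevel sets of $\phi$ are thus bounded, convex and invariant under $T$. This proves the first assertion.

Let $D$ be uniformly convex. By Lemma 2 with $\alpha=1/2$, the set $\{\phi<\inf\phi+\gamma(\varepsilon)/4\}$ has norm diameter at most $\varepsilon$. So a minimizing sequence is Cauchy in norm. It is also bounded, so it converges in $D$ to a minimizer of $\phi$, and this minimizer is unique. Since $\phi\circ T\le\phi$, it is a fixed point. □

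Fix $o\in D$ and let $T$ be $d$-nonexpansive. By (P4), for $0<t<1$ the mapping $T_t=(1-t)o+tT$ has a unique fixed point $z_t\in D$. Define

$$h(x)=\limsup_{t\to1}\big(d(x,z_t)-d(o,z_t)\big),\qquad\text{so that}\quad |h(x)|\le d(o,x).$$

**Lemma 5** (Horoballs)**.**

(a) *We have $h(Tx)\le h(x)$, and $h$ is nonincreasing along every Mann iteration.*

(b) *Let $c,L>0$, and suppose that $h(x)<c$ and $d(o,x)\ge2L+c$. For all $t$ close enough to $1$ there is $w\in D$ with*

$$d(x,w)\le L+c,\qquad d(w,z_t)\le d(o,z_t)-L.$$

Proof: (a) We have $d(T_tx,z_t)\le d(x,z_t)$, and $T_tx\to Tx$ as $t\to1$. Hence $h(Tx)\le h(x)$. The sublevel sets of $h$ are convex by (P2), which gives the second assertion.

(b) For $t$ close to $1$ we have $d(x,z_t)<d(o,z_t)+c$. If $d(x,z_t)\le L+c$, then $d(o,z_t)\ge L$ and we take $w=z_t$. Otherwise $d(o,z_t)-L>0$, and we apply (P3) with the radii $L+c$ and $d(o,z_t)-L$. □

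**Lemma 6** (Divergence)**.** *Let $D$ be uniformly convex, and let $T\colon D\to D$ be $d$-nonexpansive with no fixed point. Then $d(o,x_n)\to\infty$ for every Mann iteration whose scalars satisfy (2).*

Proof: Suppose that $d(o,x_n)\le R$ for infinitely many $n$. Since $h(x_n)$ is nonincreasing, $h(x_n)\ge-R$ for all $n$. Put

$$J=\{n: d(o,x_n)\le R+1\}.$$

By Lemma 4, there is $\varepsilon>0$ such that $\|x-Tx\|\ge\varepsilon$ on $B(o,R+1)$. For $n\in J$, apply Lemma 2 to $x_n$, $Tx_n$ and $z_t$, subtract $d(o,z_t)$, and let $t\to1$. In view of Lemma 5(a), this gives

$$h(x_{n+1})\le h(x_n)-\gamma(\varepsilon)(1-a)\alpha_n\qquad(n\in J).$$

Since $h(x_n)$ does not increase at the other steps, $\sum_{n\in J}\alpha_n<\infty$.

For $n\in J$, the points $x_n$, $Tx_n$ and $x_{n+1}$ all lie in $B(o,R+1+d(o,To))$. By (P1), there is a constant $C$ with $d(x_n,x_{n+1})\le C\alpha_n$ for all $n\in J$. Choose $N$ such that

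$$d(o,x_N)\le R,\qquad C\sum_{n\in J,\ n\ge N}\alpha_n<1.$$

By induction, every $n\ge N$ belongs to $J$. Hence $\sum\alpha_n<\infty$, contrary to (2). □

**Theorem 2** (Alternative)**.** *Let $D$ be a bounded convex domain in a complex Banach space, and let $T\colon D\to D$ be holomorphic or, more generally, $k$-nonexpansive.*

(1) *Suppose that some orbit $\{T^nx\}$ lies strictly inside $D$. Then so does every Mann iteration. If $\sum\alpha_n(1-\alpha_n)=\infty$, then $\|x_n-Tx_n\|\to0$. If, in addition, $\{x_n\}$ has an accumulation point $p$, then $Tp=p$ and $x_n\to p$.*

(2) *Suppose that no orbit lies strictly inside $D$. Then $\delta(x_n)\to0$ for every Mann iteration with $\alpha_n\equiv\alpha\in(0,1)$.*

*In particular, a Mann iteration with a constant scalar in $(0,1)$ that has an accumulation point in $D$ converges to a fixed point.*

Proof: (1) The first two assertions follow from Lemma 4 and Corollary 1(a). An accumulation point $p$ then lies in $D$, and it is fixed by continuity. By (P2), $k(x_n,p)$ is nonincreasing. So $x_n\to p$.

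(2) Otherwise $\{x_n\}$ has a bounded subsequence. By Corollary 1(b), Lemma 4 applies to this subsequence. Then every Mann iteration is bounded, including those with $\alpha_n\equiv1$. This contradicts the hypothesis. □

**Theorem 3** (Denjoy–Wolff)**.** *Let $D$ be a bounded uniformly convex domain in a Banach space $X$. Let $T\colon D\to D$ be nonexpansive for the Hilbert metric or, when $X$ is complex, for the Kobayashi metric. Suppose that $T$ has no fixed point. Then there is $\xi\in\partial D$, depending only on $T$, such that*

$$\|x_n-\xi\|\to0$$

*for every $x_0\in D$ and all scalars with $0\le\alpha_n\le a<1$ and $\sum\alpha_n=\infty$. Moreover, $\|z_t-\xi\|\to0$ as $t\to1$.*

*In the Kobayashi case, which includes all holomorphic $T$, the convergence for given scalars is uniform in $x_0$ on sets strictly inside $D$.*

Proof: Let $\{x_n\}$ be such an iteration and let $c>d(o,x_0)$. Then $h(x_n)<c$ for all $n$ by Lemma 5(a), and $d(o,x_n)\to\infty$ by Lemma 6.

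Given $\varepsilon>0$, choose $L>1/\min\{\delta(o),\omega(\varepsilon)\}$. If two points of $D$ are at norm distance at least $\varepsilon$, then by (P1) their midpoint is at $d$-distance less than $L$ from $o$. Hence every convex subset of $D$ on which $d(o,\cdot)\ge L$ has norm diameter at most $\varepsilon$.

Let $n$ satisfy $d(o,x_n)\ge2L+c$. By Lemma 5(b), for $t$ close to $1$ the balls

$$B(x_n,L+c)\qquad\text{and}\qquad B(z_t,\,d(o,z_t)-L)$$

have a common point. Both are convex, and $d(o,\cdot)\ge L$ on both. Therefore

$$\limsup_{t\to1}\|x_n-z_t\|\le2\varepsilon\qquad\text{whenever } d(o,x_n)\ge2L+c. \tag{12}$$

Such $n$ exist, so $\limsup_{t,t'\to1}\|z_t-z_{t'}\|\le4\varepsilon$. As $\varepsilon$ is arbitrary, $z_t$ converges in norm to some $\xi\in\overline D$. By (12), $x_n\to\xi$. Since $\delta(x_n)\to0$, we have $\xi\in\partial D$.

The curve $z_t$ does not depend on $x_0$ or on the scalars, and $\{x_n\}$ does not depend on $o$. So $\xi$ depends only on $T$.

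In the Kobayashi case, the mapping $x_0\mapsto x_n$ is nonexpansive by (5). Hence $k(o,x_n)\to\infty$ uniformly for $x_0$ in a bounded set. One constant $c$ serves for the whole set, so (12) gives uniform convergence. □

Theorem 2 also gives information without uniform convexity. Following J. Globevnik [13], call $X$ *complex uniformly convex* if for each $\varepsilon>0$ there is $\eta>0$ with the following property: if $\|u\|>1-\eta$ and $\|u+\zeta v\|\le1$ for all $|\zeta|\le1$, then $\|v\|\le\varepsilon$. Complex $L^1$ spaces have this property [13].

**Theorem 4** (Functional)**.** *Let $D$ be the open unit ball of a complex uniformly convex Banach space $X$. Let $T\colon D\to D$ be $k$-nonexpansive, with no orbit strictly inside $D$. Then there is $\varphi\in X^*$ with $\|\varphi\|=1$ such that $\varphi(x_n)\to1$ for every Mann iteration with a constant scalar in $(0,1)$.*

*If $X$ is also reflexive and strictly convex, all these iterations converge weakly to one point of $\partial D$.*

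Proof: We first show that, for fixed $s>0$,

$$\sup\{\|x-w\|: k(x,w)\le s\}\to0\qquad\text{as }\|x\|\to1. \tag{13}$$

Let $\varepsilon$ and $\eta$ be as in the definition. For $f\in H(\Delta,D)$ and $|\zeta|<1$, the vector

$$f(0)+\frac\zeta2f'(0)=\frac1{2\pi}\int_{-\pi}^\pi f(\zeta e^{i\theta})(1+\cos\theta)\,d\theta$$

has norm at most $1$. Hence $\|v\|\le2\varepsilon\,\kappa(u;v)$ whenever $\|u\|>1-\eta$.

If $k(x,w)\le s$, join $x$ to $w$ by a curve as in (4), defined on $[0,s+1]$. If $e^{2s+2}\delta(x)<\eta$, then $\delta<\eta$ along this curve by (6). So $\|x-w\|\le2\varepsilon(s+1)$, which proves (13).

Now take $o=0$. Choose $\varphi_t\in X^*$ of norm one with $\varphi_t(z_t)=\|z_t\|$, and let $\varphi$ be a weak* cluster point of $\varphi_t$ as $t\to1$. Let $\{x_n\}$ be a Mann iteration with a constant scalar in $(0,1)$. By Theorem 2, $\|x_n\|\to1$.

Fix $c>k(0,x_0)$ and $L,\varepsilon>0$. For each large $n$, and for $t$ close to $1$, take the point $w$ given by Lemma 5(b) with $x=x_n$. By (13), $\|x_n-w\|\le\varepsilon$ once $n$ is large. Since $k(0,z_t)=k_\Delta(0,\|z_t\|)$,

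$$k_\Delta(\varphi_t(w),\|z_t\|)\le k(w,z_t)\le k_\Delta(0,\|z_t\|)-L.$$

Thus $\varphi_t(w)$ lies in a Euclidean disc that is centered on the real axis and has leftmost point $\tanh L$. Hence $\operatorname{Re}\varphi_t(x_n)\ge\tanh L-\varepsilon$ for all $t$ close to $1$, and the same bound holds for $\varphi$. As $L$ and $\varepsilon$ are arbitrary, $\varphi(x_n)\to1$ and $\|\varphi\|=1$.

If $X$ is reflexive and strictly convex, exactly one point of $\overline D$ satisfies $\varphi=1$. It is the only weak cluster point of $\{x_n\}$, and hence its weak limit. □

## 5. Remarks

The first two examples concern the hypotheses of Theorem 3.

**Example 1.** Neither condition on the scalars in (2) can be omitted. In fact, the conclusion fails for every sequence with $\sum\alpha_n(1-\alpha_n)<\infty$.

Let $T$ be Stachura's automorphism of the Hilbert ball [26], for which $\liminf\|T^n0\|=0$ and $\limsup\|T^n0\|=1$. It has no fixed point, since this orbit is $k$-unbounded. Put $x_0=y_0=0$. Let $y_{n+1}=Ty_n$ if $\alpha_n>1/2$, and $y_{n+1}=y_n$ otherwise. By (5), Lemma 1 and the inequality $k\le\rho$,

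$$\begin{aligned}k(x_{n+1},y_{n+1})&\le k(x_n,y_n)+k\big((1-\alpha_n)y_n+\alpha_nTy_n,\ y_{n+1}\big)\\&\le k(x_n,y_n)+\min\{\alpha_n,1-\alpha_n\}\,\rho(0,T0).\end{aligned}$$

So $\sup_nk(x_n,y_n)<\infty$. The sequence $\{y_n\}$ is eventually constant or runs through the whole orbit of $0$. In either case $\{x_n\}$ has a subsequence strictly inside the ball, and it cannot converge to a boundary point.

**Example 2.** Uniform convexity cannot be replaced by strict convexity, even for a holomorphic mapping of a domain in Hilbert space. In $\mathbb C\oplus\ell^2$, consider the bounded strictly convex domain

$$D=\Big\{(z,w):\ \max\{|z|,\|w\|\}^2+|z|^2+\sum_{j\ge1}16^{-j}|w_j|^2<2\Big\}.$$

On $D$ we have $|z|<1$. Define

$$T(z,w)=\Big(\frac{1+z}2,\ g(z)\Big),\qquad g_j(z)=\frac12\,\Psi\big(2^j(1-z)\big),\qquad \Psi(u)=\frac u{(1+u)^2}.$$

For $\operatorname{Re}u>0$ we have $|\Psi(u)|\le\min\{|u|,1/|u|\}$. Hence, for $|z|<1$,

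$$\|g(z)\|^2\le\frac23,\qquad \sum_j16^{-j}|g_j(z)|^2\le\frac{|1-z|^2}{12},\qquad \Big|\frac{1+z}2\Big|^2<1-\frac{|1-z|^2}4.$$

So $T$ is a holomorphic self-mapping of $D$. Its first coordinate shows that it has no fixed point.

Let $x_n=(z_n,w_n)$ be the Mann iteration with $x_0=0$ and $\alpha_n\equiv1/2$. Then $1-z_n=(3/4)^n$, and each coordinate of $w_n$ is nonnegative and tends to $0$. For each $n$, some $j\ge1$ satisfies $2^j(1-z_n)\in[1,2]$, and then $g_j(z_n)\ge1/9$. Thus $\|w_{n+1}\|\ge1/18$, and $\{x_n\}$ does not converge in norm.

**Example 3.** For norm nonexpansive mappings and scalars (2), $\|x_n-Tx_n\|$ tends to $\inf_x\|x-Tx\|$ by [4]. The analogue for the Kobayashi metric fails already in the disc $D=\{1/u:\operatorname{Im}u>1\}$.

Let $Tx=x/(1+x)$. In the coordinate $u=1/x$ this is $u\mapsto u+1$. So $k(x,Tx)$ is a positive decreasing function of $\operatorname{Im}u$, with infimum $0$. For $\alpha_n\equiv1/2$,

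$$u_{n+1}=u_n+\frac12-\frac1{4u_n+2},\qquad \operatorname{Im}u_{n+1}=\Big(1+\frac4{|4u_n+2|^2}\Big)\operatorname{Im}u_n.$$

The real part of $u_n$ grows by at least $1/4$ at each step, so $\operatorname{Im}u_n$ stays bounded. Hence $k(x_n,Tx_n)$ does not tend to $0$.

Two questions remain open. We have proved Theorem 2(2) and Theorem 4 only for a constant scalar, and we do not know whether they hold under (2). We also do not know whether the condition $\sum\alpha_n(1-\alpha_n)=\infty$, which is necessary by Example 1, is sufficient in Theorem 3.
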